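\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Pro}[equation]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbf R}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\eqr}[1]{(\ref{#1})}

\title{Growth of factions in committee ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A committee of $N$ members scores $n$ candidates and deliberates in continuous time. The influence between two members is their difference of opinion to the power $-\alpha$, and members who come to agree stay together as a faction.

Suppose that $\alpha>n$ and that the initial scores are random in $[0,1]$, with joint density at most exponential in $N$. We show that factions form on the time scale $N^{1-\alpha/n}$. With probability at least $1-e^{-N}$, after $s$ units of this time either at most two factions are left or most members belong to factions of size at least a constant times $s^{n/\alpha}$. This is a lower bound for the coarsening rate of a deterministic gradient flow that holds in every dimension, at all times and uniformly in $N$.

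For one candidate, the exponent is optimal within this class of distributions. When $\alpha<n$, the same class contains committees where no two members agree before a time that is independent of $N$.
\end{abstract}

\maketitle

\section{Introduction}

A large committee does not come to agreement all at once. Members with similar views settle their differences first, the resulting factions combine into larger ones, and consensus comes last.

Colding and Minicozzi, \cite{CM}, modeled deliberation by a nonlinear heat equation on the complete graph. They proved that a tight cluster that is far from the other members contracts faster than the committee as a whole. For influence equal to a negative power $r^{-\alpha}$ of the difference of opinion, with $0<\alpha<2$, they also proved consensus in finite time and a three circles theorem for the variance. Their cluster theorem takes the cluster as given. We will address the question that comes before it: if there are no clusters to begin with, do they form, and how fast do they grow?

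We consider the continuous time equation with influence $r^{-\alpha}$, for $N$ members and $n$ candidates. The initial scores lie in $[0,1]$ and are random, with joint density at most $A^N$ for a constant $A$. No independence is assumed.

The answer depends on how $\alpha$ compares with the number of candidates. When $\alpha>n$, factions appear on the time scale $t_N=N^{1-\alpha/n}$, which goes to zero as the committee grows. Well before $t_N$ almost every member is alone, and well after $t_N$ there are only $o(N)$ factions. Moreover, the growth does not stall. Outside of one event of probability at most $e^{-N}$, at every time $t$ when more than two factions remain, most members belong to factions of size at least
\begin{align}\label{e:rate}
c\,\left(t/t_N\right)^{n/\alpha}\,,
\end{align}
where $c>0$ does not depend on $N$. This is our main result; see Theorem \ref{t:main} and Corollary \ref{c:main}. When $\alpha<n$, all $N$ members can stay apart for a time independent of $N$; see Proposition \ref{p:slow}.

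For one candidate, we show that the exponent in \eqr{e:rate} is optimal within this class of distributions; see Theorem \ref{t:sharp}. If also $\alpha\leq 2$, then there is an upper bound with exponent $1/(\alpha-1)$, and the same examples attain it up to a logarithm; see Proposition \ref{p:upper}. Dimensional analysis suggests the exponent $n/(\alpha-n)$ for independent scores. We do not prove this, and we do not know whether \eqr{e:rate} is optimal for $n\geq 2$. The borderline case $\alpha=n$ and the discrete time model of \cite{CM} are not treated.

The equation is also the gradient flow of $N$ attracting particles with a Riesz potential, and $\alpha>n$ is the range where the force is more singular than Coulomb's. For $\alpha<n$, well-prepared particles follow a mean-field equation; cf. \cite{CCH}, \cite{NS}. For $\alpha>n$ that equation is in general ill-posed. In this range, Nguyen and Serfaty, \cite{NS}, control well-separated particles up to a small multiple of $t_N$ and show by example that a collision can occur on that time scale. Our estimates continue from there through all of the collisions.

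The growth of factions is an example of coarsening. The method of Kohn and Otto, \cite{KO}, bounds coarsening rates from above; see \cite{ES} for discrete ill-posed diffusions. Lower bounds are of a different nature, since special solutions can linger near unstable equilibria and one must show that these are rare. Precise results for random data are known in solvable one-dimensional models, e.g., \cite{LS}, \cite{LP}, and a nearest neighbor model with power law forces is studied in the physics literature, \cite{BGP}. We are not aware of an earlier lower bound for the present equation in any dimension.

The proof is a volume estimate. When $\alpha>n$, the flow expands volume in the space of rankings, and the expansion is fast when there are many factions. Since the space is bounded, few initial rankings can keep many factions for long. The difficulty is that each merger lowers the dimension, and the expansion diverges as it does so. We use the times and directions of the mergers as coordinates, and show that the mergers use up at most half of the expansion that comes from the other pairs; see Theorem \ref{t:jac}. Integrating over collision histories in this way goes back to Lanford, \cite{La}, in kinetic theory, and time reversal is also used in \cite{LP}. The coordinates require that almost surely factions merge two at a time, which we prove for $\alpha\geq1$; see Theorem \ref{t:simple}.

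\section{The equation}

Let $u(v,t)\in\RR^n$ be the scores that member $v$ gives to the candidates at time $t$, where $v=1,\dots,N$ and $N\geq2$. Set $F(z)=|z|^{-\alpha}z$. The continuous time equation of \cite{CM} with influence $r^{-\alpha}$ is\footnote{The factor in \cite{CM} is $\frac1{N-1}$. This only rescales time by $\frac{N}{N-1}$.}
\begin{align}\label{e:u}
\partial_tu(v,t)=\frac1N\sum_{\tilde v}F\left(u(\tilde v,t)-u(v,t)\right)\,,
\end{align}
where the sum is over the members who disagree with $v$. A \emph{faction} is a maximal set of members with the same scores. We solve \eqr{e:u} with each faction moving as one point until some factions meet. These are then merged and the flow is restarted.

It will be convenient to use units where there is one member per unit volume:
\begin{align}
x=N^{1/n}\,u\,,\qquad s=t/t_N\,,\qquad t_N=N^{1-\alpha/n}\,.
\end{align}
If the $i$th faction has $m_i$ members and position $x_i$, then between mergers
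\begin{align}\label{e:x}
\dot x_i=\sum_{j\ne i}m_j\,F(x_j-x_i)\,,
\end{align}
where the dot is $\frac{d}{ds}$. We write $r_{ij}=|x_i-x_j|$. The center of mass is constant. The largest value of each coordinate is nonincreasing and the smallest is nondecreasing, so a committee that starts in a cube stays there.

\subsection{Random committees}
We will say that a random initial ranking is \emph{$A$-spread} if $u(\cdot,0)$ takes values in $([0,1]^n)^N$ and has a density that is at most $A^N$. Necessarily $A\geq1$, and we set
\begin{align}
a=1+\log A\,.
\end{align}
In the $x$ variables, the members lie in a cube of volume $N$ and the density is at most $(A/N)^N$. Here are three examples.

\subsubsection{Independent members}
If the members choose their rankings independently, from possibly different densities bounded by $A$, then the committee is $A$-spread.

\subsubsection{An arbitrary ranking with a little noise}
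Let each score be chosen independently and uniformly from an arbitrarily prescribed subinterval of $[0,1]$ of length $\delta$. Then we can take $A=\delta^{-n}$. Even when $\delta$ is a negative power of $N$, we have $a=O(\log N)$.

\subsubsection{A perturbed grid}\label{ss:grid}
Suppose that $N$ is an $n$th power and divide $[0,1]^n$ into $N$ equal cubes. Assign the members to the cubes by a uniform random bijection. Then place each member independently and uniformly in the concentric cube of half the side. The density is at most $(2^nN)^N/N!\leq(2^ne)^N$.

\subsection{Two elementary estimates}
The factor $\frac12$ in the next lemma will be important.

\begin{Lem}
If $z,w\ne0$, then
\begin{align}
\langle F(z)-F(w),z-w\rangle&\leq\tfrac12\left(|z|^{-\alpha}+|w|^{-\alpha}\right)|z-w|^2\,,\label{e:half}\\
|F(z)-F(w)|&\leq(1+\alpha)\,\min\{|z|,|w|\}^{-\alpha}\,|z-w|\,.\label{e:lip}
\end{align}
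\end{Lem}

\begin{proof}
The left side of \eqr{e:half} minus the right side is $\frac12(|z|^{-\alpha}-|w|^{-\alpha})(|z|^2-|w|^2)\leq0$. For \eqr{e:lip}, assume that $|z|\leq|w|$, write $F(z)-F(w)=|w|^{-\alpha}(z-w)+(|z|^{-\alpha}-|w|^{-\alpha})z$, and apply the mean value theorem to $r^{-\alpha}$.
\end{proof}

The second estimate is a local version of the decay of the variance in \cite{CM}. Given a group $G$ of at least two factions, let $m_G$ be its total mass, $\bar x_G$ its center of mass, and
\begin{align}
I_G=\sum_{i<j\in G}m_im_j\,r_{ij}^2=m_G\sum_{i\in G}m_i\,|x_i-\bar x_G|^2\,.
\end{align}
If $f_i=\sum_{l\notin G}m_l\,F(x_l-x_i)$ is the effect of the other factions, then
\begin{align}\label{e:virial}
\dot I_G=-2\,m_G\sum_{i<j\in G}m_im_j\,r_{ij}^{2-\alpha}+2\sum_{i<j\in G}m_im_j\,\langle x_i-x_j,f_i-f_j\rangle\,.
\end{align}
Suppose that the other factions are at distance at least $h$ from those in $G$. Using $r_{ij}^2\leq I_G$ in the first sum and \eqr{e:lip} in the second gives
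\begin{align}\label{e:decay}
\frac{d}{ds}\,I_G^{\alpha/2}\leq-\alpha\,m_G+\alpha(1+\alpha)\,N\,h^{-\alpha}\,I_G^{\alpha/2}\,.
\end{align}
When $G$ is the whole committee, the last term is absent and $I_G$ is continuous through mergers.

\section{Mergers}

We will say that a solution is \emph{simple} if the members start at distinct points and, at each merger time, exactly one pair of factions merges. In this section, constants may depend on $N$.

\begin{Thm}\label{t:simple}
If $\alpha\geq1$, then the flow is well defined from every initial ranking and reaches consensus in finite time. For almost every initial ranking, the solution is simple.
\end{Thm}

We will blow up at a merger and show that anything other than a single pair is unstable. This is parallel to the analysis of collisions in celestial mechanics; cf. \cite{Mc}, \cite{Sa}, \cite{DQ}. The first lemma is in the spirit of the cluster theorem of \cite{CM}.

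\begin{Lem}\label{l:cluster}
There exists $C=C(N,\alpha)$ so that a solution of \eqr{e:x} with $\min r_{ij}=\eta$ at some time stays smooth for at most an additional time $C\,\eta^\alpha$.
\end{Lem}

\begin{proof}
Let $\Lambda=\Lambda(N,\alpha)$ be large. For some $0\leq p\leq N^2$ and $\delta=\eta\Lambda^p$, none of the $r_{ij}$ lies in $(\delta,\Lambda\delta]$. The factions then fall into groups of diameter at most $\delta$ that are more than $\Lambda\delta$ apart. At least one group has two or more factions, and each such group has $I_G\leq N^2\delta^2$.

Consider the period during which the solution is smooth and the groups stay at least $h=\Lambda\delta/2$ apart. For $\Lambda$ large, \eqr{e:decay} gives $\frac{d}{ds}I_G^{\alpha/2}\leq-\alpha$ throughout. Hence, the diameters stay below $N\delta$ and the period lasts at most $(N\delta)^\alpha/\alpha$.

Let $R=|\bar x_G-\bar x_{G'}|$ for two groups. All distances between $G$ and $G'$ are within $2N\delta$ of $R$. Forces inside a group do not move its center. The forces between $G$ and $G'$ are at most $Ch^{-\alpha}R$ and, by \eqr{e:lip}, so is the difference between the effects of a third group on the two centers. Thus, $|\dot R|\leq Ch^{-\alpha}R$, and $\log R$ changes by at most $C\Lambda^{-\alpha}$ during the period. For $\Lambda$ large, the groups therefore stay at least $3h/2$ apart. It follows that the period can end only because the solution stops being smooth.
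\end{proof}

\subsection{Blowups}
Let $[0,T)$ be the maximal interval of smoothness for a solution with $k\geq2$ factions. Lemma \ref{l:cluster} gives $r_{ij}\geq c\,(T-s)^{1/\alpha}$. Since $\alpha\geq1$, the speeds are at most $C\,(T-s)^{1/\alpha-1}$. Each $x_i$ therefore has a limit, and $|x_i(s)-x_i(T)|\leq C\,(T-s)^{1/\alpha}$. Some of the limits coincide since $T$ is maximal. We can thus restart with fewer factions, and this proves the first claim in Theorem \ref{t:simple}.

Divide the factions into groups $G$ according to their limits, allowing groups with only one faction. Define $\epsilon$, $\sigma$ and $y$ by
\begin{align}
\epsilon^\alpha=e^{-\sigma}=T-s\,,\qquad x_i=\bar x_G+\epsilon\,y_i\quad\text{for }i\in G\,.
\end{align}
Then $y$ lies in the direct sum of the spaces $V_G=\{(y_i)_{i\in G}\,|\,\sum m_iy_i=0\}$, which we give the norm $\|y\|^2=\sum m_i|y_i|^2$. By the bounds above, $y$ stays in a compact set where the points of each group are distinct. Choose $\phi$ with $\phi'(r)=r^{1-\alpha}$ and set
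\begin{align}
W=\sum_GW_G\,,\qquad W_G(y)=\frac1{2\alpha}\sum_{i\in G}m_i|y_i|^2-\sum_{i<j\in G}m_im_j\,\phi(|y_i-y_j|)\,.
\end{align}
Let $f_G$ be the weighted mean of the $f_i$ over $G$. With a prime denoting $\frac{d}{d\sigma}$, equation \eqr{e:x} becomes
\begin{align}\label{e:blow}
y'=\nabla W(y)+\epsilon^\alpha E\,,\qquad\bar x_G'=\epsilon^\alpha f_G\,,\qquad\epsilon'=-\epsilon/\alpha\,,
\end{align}
where $E_i=(f_i-f_G)/\epsilon$. The centers have distinct limits and $f_i=f_G$ when $\epsilon=0$. Hence, $E$ and $f_G$ are smooth functions of $(y,\bar x,\epsilon)$ up to $\epsilon=0$.

\begin{Lem}\label{l:unique}
As $\sigma\to\infty$, $y$ converges to a critical point of $W$.
\end{Lem}

\begin{proof}
This is the argument of {\L}ojasiewicz. Choose $b=Ce^{-\sigma}>0$ with $\|\epsilon^\alpha E\|\leq b$ for $\sigma$ large, and set $\Phi=b^2-W(y)$. Then
\begin{align}
\Phi'\leq-\|\nabla W\|^2+b\,\|\nabla W\|-2b^2\leq-\tfrac14\left(\|\nabla W\|+b\right)^2\,,
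\end{align}
so $\Phi$ decreases to a limit $\Phi_\infty$. The function $W$ is analytic near the compact set containing $y$. The {\L}ojasiewicz inequality, \cite{Lo}, gives $\theta\in[\frac12,1)$ so that $|W+\Phi_\infty|^\theta\leq C\,\|\nabla W\|$ at the points of this set where $|W+\Phi_\infty|$ is small. For $\sigma$ large, we get $(\Phi-\Phi_\infty)^\theta\leq C\,(\|\nabla W\|+b)$ and, thus,
\begin{align}
\|y'\|\leq\|\nabla W\|+b\leq-C\left((\Phi-\Phi_\infty)^{1-\theta}\right)'\,.
\end{align}
Therefore, both $\|y'\|$ and $\|\nabla W\|$ are integrable.
\end{proof}

\begin{Lem}\label{l:index}
At a critical point, the Hessian of $W_G$ has at least one positive eigenvalue if $G$ has two factions, and at least two if $G$ has three or more.
\end{Lem}

\begin{proof}
Write $y_i-y_j=d_{ij}\,e_{ij}$ with $d_{ij}>0$ and $|e_{ij}|=1$. The Hessian on $V_G$ is
\begin{align}
Q(v)=\frac{\|v\|^2}{\alpha}-\sum_{i<j}m_im_j\,d_{ij}^{-\alpha}\left(|v_i-v_j|^2-\alpha\,\langle e_{ij},v_i-v_j\rangle^2\right)\,.
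\end{align}
Suppose that the $y_i$ lie on a line. Since $\alpha\geq1$, $Q$ is positive definite on the variations along this line. These have dimension one less than the number of factions, giving the lemma in this case.

Otherwise, two of the $e_{ij}$, say $e$ and $\tilde e$, are not parallel. For any $n\times n$ matrix $B$, the derivative of $W_G$ in the direction $B^TBy$ vanishes. This says that $\frac1\alpha\|By\|^2=\sum_{i<j}m_im_j\,d_{ij}^{-\alpha}\,|By_i-By_j|^2$, so
\begin{align}
Q(By)=\alpha\sum_{i<j}m_im_j\,d_{ij}^{2-\alpha}\,\langle e_{ij},Be_{ij}\rangle^2\,.
\end{align}
This is positive for every nonzero $B$ in the span of $e\otimes e$ and $\tilde e\otimes\tilde e$.
\end{proof}

\subsection{A single pair}
The divergence of the vector field in \eqr{e:x} is
\begin{align}\label{e:div}
\Div=(\alpha-n)\sum_{i<j}(m_i+m_j)\,r_{ij}^{-\alpha}\,.
\end{align}
Write $m=m_1+m_2$ and $x_1-x_2=r\,\omega$ with $r>0$ and $|\omega|=1$. Let $\xi\in\RR^{n(k-1)}$ consist of the center of mass of this pair and the positions of the other factions. Lebesgue measure is then $dx=r^{n-1}\,dr\,d\omega\,d\xi$.\footnote{When $n=1$, $d\omega$ is counting measure on $\{\pm1\}$.}

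\begin{Lem}\label{l:pair}
Consider the positions $x$ at time $s_0$ for which the next merger involves only factions $1$ and $2$, and let $T$ be the time of that merger. This set is open, $\omega$ has a limit at $T$, and $x\mapsto(T,\omega(T),\xi(T))$ is a $C^1$ diffeomorphism onto an open set, with
\begin{align}\label{e:pair}
dx=\lim_{s\uparrow T}\left[m\,r(s)^{n-\alpha}\exp\left(-\int_{s_0}^s\Div\right)\right]dT\,d\omega\,d\xi\,.
\end{align}
Moreover, every $(T,\omega,\xi)$ where the points of $\xi$ are distinct is the endpoint of exactly one solution defined shortly before $T$.
\end{Lem}

\begin{proof}
Near such a merger, $f_1-f_2=B\,(x_1-x_2)$ for a matrix $B$ that is a smooth function of $(r\omega,\xi)$. Hence, $\dot r=-m\,r^{1-\alpha}+r\,\langle B\omega,\omega\rangle$, while $\dot\omega$ and $\dot\xi$ are smooth functions of $(r,\omega,\xi)$. For $r$ small, we can use $r$ as the independent variable:
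\begin{align}
\frac{d}{dr}(s,\omega,\xi)=-\frac{r^{\alpha-1}}{m-r^\alpha\langle B\omega,\omega\rangle}\,(1,\dot\omega,\dot\xi)\,.
\end{align}
The right side and its derivatives in $(\omega,\xi)$ are continuous up to $r=0$. This equation can therefore be solved uniquely to and from $r=0$. The map from the values at level $r$ to those at level $0$ is a local diffeomorphism that converges to the identity in $C^1$ as $r\to0$. Together with uniqueness for \eqr{e:x}, this gives injectivity and the last claim.

The flow is transverse to the level sets of $r$ for $r>0$ small, so the map from $x$ to the value of $(s,\omega,\xi)$ at level $r$ is a local diffeomorphism. Liouville's formula gives
\begin{align}
dx=\exp\left(-\int_{s_0}^s\Div\right)|\dot r|\,r^{n-1}\,ds\,d\omega\,d\xi\,.
\end{align}
The lemma follows by letting $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:simple}]
It remains to prove the second claim. We show first that, for $k$ factions with any given masses, the first merger almost always involves a single pair.

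Fix one of the finitely many divisions into groups that has either a group of three or more factions or at least two groups of two. Substituting $\epsilon=|\zeta|^3$ and $\zeta'=-\zeta/(3\alpha)$ turns \eqr{e:blow} into a $C^2$ vector field in the $nk+1$ variables $(y,\bar x,\zeta)$. By Lemma \ref{l:unique}, any solution that merges in this way converges to a zero of this vector field with $\zeta=0$. The linearization there is the direct sum of the Hessian of $W$, zero, and $-1/(3\alpha)$. By Lemma \ref{l:index}, it has at least two positive eigenvalues.

We now use the center-stable manifold theorem, \cite[Theorem III.7]{Sh}. It gives a neighborhood of each such zero so that the points whose forward orbits stay in the neighborhood lie in a $C^1$ submanifold of codimension at least two. Countably many of these neighborhoods cover the zeros. The submanifolds have dimension at most $nk-1$, so their images under $x_i=\bar x_G+|\zeta|^3y_i$ form a null set in $\RR^{nk}$. The solution lies in this null set at some rational time before $T$. Since the smooth flow for a fixed time is a local diffeomorphism, the initial position also lies in a null set.

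By Lemma \ref{l:pair} and Fubini's theorem, the positions that are taken into a given null set by the merger of a single pair form a null set. The theorem follows by induction on $k$.
\end{proof}

\section{Expansion of volume}

Throughout this section and the next, $\alpha>n$ and
\begin{align}
\beta=\frac n\alpha<1\,,\qquad\gamma=\frac{n}{n+\alpha}\,.
\end{align}
From now on, $c$ and $C$ are positive constants that depend only on $n$ and $\alpha$.

Fix a time $s_*>0$. Consider a solution that is simple up to $s_*$ and has no merger at $s_*$. Its \emph{history} $\cT$ is the collection of sets of members that are created by mergers before $s_*$. Each $S\in\cT$ is the union of two \emph{parents}, which are determined by $\cT$ and which we order by their least members. Let $m_S=|S|$, and let $T_S$ and $\omega_S$ be the time and direction of the merger that creates $S$. Let $T_S^-$ be the first time when both parents exist, so $T_S^-=0$ if both are single members, and set $\tau_S=T_S-T_S^-$.

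We will call the parents of $S$ \emph{partners} during $(T_S^-,T_S)$. A faction has at most one partner at any time. Define $P$ by leaving the partners out of the sum in \eqr{e:div}:
\begin{align}\label{e:P}
P=\sum_{\substack{i<j\\ \text{not partners}}}(m_i+m_j)\,r_{ij}^{-\alpha}\,.
\end{align}
Along each such solution, $P$ is bounded. Finally, let $\xi$ be the positions of the factions at time $s_*$.

\begin{Thm}\label{t:jac}
On the set of initial positions with history $\cT$, the map $x\mapsto\left((T_S,\omega_S)_{S\in\cT},\xi\right)$ is an injective local diffeomorphism. If we write $dx=J\,d\xi\prod_SdT_S\,d\omega_S$, then
\begin{align}\label{e:jac}
\exp\left(-C\int_0^{s_*}P\right)\leq\frac{J}{\prod_{S\in\cT}\alpha^{\beta-1}\,m_S^\beta\,\tau_S^{\beta-1}}\leq\exp\left(-\frac{\alpha-n}{2}\int_0^{s_*}P\right)\,.
\end{align}
\end{Thm}

Each factor in the denominator is the exact Jacobian for two factions that are alone and merge after time $\tau_S$. The upper bound says that the rest of the committee can only decrease the Jacobian, and does so by a definite amount.

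\begin{proof}
The times $T_S$ determine the order of the mergers. Applying Lemma \ref{l:pair} to one merger after another, and then the smooth flow up to $s_*$, gives the first claim. For $s\in[T_S^-,T_S)$, let $r_S$ be the distance between the parents of $S$ and set
\begin{align}
\psi_S(s)=\int_{T_S^-}^sm_S\,r_S^{-\alpha}\,,\qquad\ell_S=r_S\,e^{\psi_S}\,.
\end{align}
Multiply the Jacobians \eqr{e:pair} and the one for the last smooth interval, and separate the partners in \eqr{e:div} from the other pairs. This gives
\begin{align}\label{e:J}
J=\exp\left(-(\alpha-n)\int_0^{s_*}P\right)\prod_{S\in\cT}m_S\,\lim_{s\uparrow T_S}\ell_S(s)^{n-\alpha}\,.
\end{align}

Let $i$ and $j$ be the parents of $S$. Their effect on each other cancels in the derivative of $\ell_S$, leaving
\begin{align}\label{e:ell}
\frac{d}{ds}\log\ell_S=-\sum_{l\ne i,j}m_l\,\frac{\langle F(x_i-x_l)-F(x_j-x_l),x_i-x_j\rangle}{r_S^2}\,.
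\end{align}
Set $P_S=\sum_{l\ne i,j}m_l\,(r_{il}^{-\alpha}+r_{jl}^{-\alpha})$ on $(T_S^-,T_S)$ and $P_S=0$ at other times. By \eqr{e:half} and \eqr{e:lip},
\begin{align}\label{e:ell2}
-\tfrac12\,P_S\leq\frac{d}{ds}\log\ell_S\leq(1+\alpha)\,P_S\,.
\end{align}
Observe that $P$ is the sum of $m_l\,r_{pl}^{-\alpha}$ over the ordered pairs $(p,l)$ that are not partners, and $P_S$ consists of the terms where $p$ is a parent of $S$. Since each faction has at most one partner,
\begin{align}\label{e:match}
\sum_{S\in\cT}P_S\leq P\,.
\end{align}

By \eqr{e:ell2}, $\ell_S$ has a positive finite limit $\ell_S(T_S)$. Since $r_S\to0$, it follows that $\psi_S\to\infty$. Therefore,
\begin{align}
\int_{T_S^-}^{T_S}m_S\,\ell_S^{-\alpha}=\int_{T_S^-}^{T_S}\dot\psi_S\,e^{-\alpha\psi_S}=\frac1\alpha\,.
\end{align}
Consequently, $\ell_S^\alpha=\alpha\,m_S\,\tau_S$ at some time in this interval. Integrating \eqr{e:ell2} from that time to $T_S$ gives
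\begin{align}
\exp\left(-\frac12\int P_S\right)\leq\frac{\ell_S(T_S)}{(\alpha\,m_S\,\tau_S)^{1/\alpha}}\leq\exp\left((1+\alpha)\int P_S\right)\,.
\end{align}
Substituting this in \eqr{e:J} and using \eqr{e:match} gives \eqr{e:jac}.
\end{proof}

\section{Growth of factions}

Let $K(s)$ be the number of factions at time $s$ and set
\begin{align}
Z(s)=\sum_im_i^\gamma\,,
\end{align}
where the sum is over the factions at that time. We have $K\leq Z\leq N$. Since $\gamma<1$, each merger decreases $Z$.

\begin{Thm}\label{t:main}
Suppose that $\alpha>n$ and the initial ranking is $A$-spread. With probability at least $1-e^{-N}$,
\begin{align}\label{e:main}
\frac{Z(s)}{N}\leq C\left(\frac as\right)^\gamma\quad\text{for every $s>0$ with $K(s)\geq3$}\,.
\end{align}
Furthermore, for each $s\in(0,1)$, with probability at least $1-e^{-N}$,
\begin{align}\label{e:early}
\frac{K(s)}{N}\geq1-\frac{C\,a}{\log(1/s)}\,.
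\end{align}
Here $a=1+\log A$, and $C$ depends only on $n$ and $\alpha$.
\end{Thm}

In particular, if $A$ is fixed and $N\to\infty$, then $K/N$ converges in probability to one when $t/t_N\to0$ and to zero when $t/t_N\to\infty$. The bound on $Z$ controls both the number of factions and their sizes:

\begin{Cor}\label{c:main}
When \eqr{e:main} holds, we have the following for every $s>0$ with $K(s)\geq3$.
\begin{itemize}
\item There are at most $C\,(a/s)^\gamma\,N=C\,(a/t)^\gamma\,N^{\frac{2n}{n+\alpha}}$ factions.
\item For each $\epsilon\in(0,1)$, all but $\epsilon N$ members belong to factions of size at least $c\,\epsilon^{1+n/\alpha}\,(s/a)^{n/\alpha}$.
\end{itemize}
\end{Cor}

\begin{proof}
The first claim uses $K\leq Z$. For the second, the number of members in factions of size at most $M$ is at most $M^{1-\gamma}Z\leq C\,N\,(a\,M^{\alpha/n}/s)^\gamma$.
\end{proof}

The theorem will follow from two lemmas. By Theorem \ref{t:simple}, we can assume that the solution is simple. Since it starts in a cube of volume $N$, applying \eqr{e:decay} to the whole committee shows that consensus comes before time $N^C$. We take $s_*=N^C$ in the previous section. Then $\cT$ is a rooted binary tree whose leaves are the members, $|\cT|=N-1$, and $\xi$ is a single point of the cube. Set
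\begin{align}
H=\frac{\alpha-n}{4}\int_0^{s_*}P\,,\qquad X=2H-2\sum_{S\in\cT}\log(1+T_S)\,.
\end{align}
The first lemma is deterministic. It shows that volume expands quickly when there are many factions.

\begin{Lem}\label{l:pack}
At times when $K\geq3$, we have $Z\leq C\,P^\gamma N^{1-\gamma}$. Moreover, $X\geq H-CN$.
\end{Lem}

\begin{proof}
Let $d_i$ be the distance from $x_i$ to the second nearest of the other factions. At least one of the two nearest is not a partner of $i$, so $P\geq\sum_im_i\,d_i^{-\alpha}$.

No point lies in three of the open balls $B(x_i,d_i/2)$. If one did, then the center $x_i$ of the largest of the three would have two other factions at distance less than $d_i$. The balls lie in a cube of volume $CN$, so $\sum_id_i^n\leq CN$. Since $\alpha\gamma=n(1-\gamma)$, H\"older's inequality gives
\begin{align}
Z=\sum_i\left(m_i\,d_i^{-\alpha}\right)^\gamma\left(d_i^n\right)^{1-\gamma}\leq C\,P^\gamma N^{1-\gamma}\,.
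\end{align}

There are $K(s)-1$ mergers after time $s$, so
\begin{align}\label{e:logs}
2\sum_S\log(1+T_S)=2\int_0^{s_*}\frac{K-1}{1+s}\,ds\,.
\end{align}
The times when $K\leq2$ contribute at most $2\log(1+s_*)\leq CN$. At the other times, the first claim and Young's inequality give
\begin{align}
\frac{2K}{1+s}\leq\frac{\alpha-n}{4}\,P+C\,N\,(1+s)^{-\frac1{1-\gamma}}\,.
\end{align}
The last term is integrable on $[0,\infty)$, so \eqr{e:logs} is at most $H+CN$.
\end{proof}

The second lemma sums Theorem \ref{t:jac} over all histories.

\begin{Lem}\label{l:trees}
If $0<s\leq1$, $q\geq0$, and $\Omega$ is the event that there are at least $q$ mergers by time $s$, then
\begin{align}
\EE\left[e^X\,{\mathbf 1}_\Omega\right]\leq(CA)^N\,s^{\beta q}\,.
\end{align}
\end{Lem}

\begin{proof}
Divide $\Omega$ according to the tree $\cT$ and the subset $\cT_0=\{S\,|\,T_S\leq s\}$. There are $(2N-3)!!\leq(2N)^{N-1}$ trees and fewer than $2^N$ subsets of each. Fix one choice with $|\cT_0|\geq q$. The density is at most $(A/N)^N$, the point $\xi$ ranges over a set of volume $N$, and each $\omega_S$ ranges over a sphere. By the upper bound in \eqr{e:jac}, this choice contributes at most
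\begin{align}\label{e:onetree}
\left(\frac{CA}{N}\right)^NN\int\prod_{S\in\cT}m_S^\beta\,\tau_S^{\beta-1}\,\frac{dT_S}{(1+T_S)^2}\,,
\end{align}
where the integral is over the times that are compatible with $\cT$ and $\cT_0$.

Set $\theta(T)=T/(1+T)$ and $\delta_S=\theta(T_S)-\theta(T_S^-)$. Then $0<\delta_S\leq\tau_S$, so $\tau_S^{\beta-1}\leq\delta_S^{\beta-1}$. Since $T_S^-$ depends only on the times of the parents of $S$, the change of variables from the $T_S$ to the $\delta_S$ is triangular and $\prod(1+T_S)^{-2}\,dT_S=\prod d\delta_S$.

For each member $v$, the intervals $(\theta(T_S^-),\theta(T_S))$ with $v\in S$ are disjoint. They lie in $(0,1)$, and those with $S\in\cT_0$ lie in $(0,s)$. Summing their lengths over $v$ gives
\begin{align}
\sum_{S\in\cT}m_S\,\delta_S\leq N\,,\qquad\sum_{S\in\cT_0}m_S\,\delta_S\leq N\,s\,.
\end{align}
Let $\lambda_S=s$ for $S\in\cT_0$ and $\lambda_S=1$ otherwise, so that $\sum m_S\,\delta_S/\lambda_S\leq2N$. The integral in \eqr{e:onetree} is then at most
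\begin{align}
e^{2N}\prod_{S\in\cT}\int_0^\infty m_S^\beta\,\delta^{\beta-1}\,e^{-m_S\delta/\lambda_S}\,d\delta=e^{2N}\,\Gamma(\beta)^{N-1}\,s^{\beta|\cT_0|}\leq C^Ns^{\beta q}\,.
\end{align}
The masses have canceled, so this bound is the same for every tree. Multiplying \eqr{e:onetree} by the number of choices gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Lemma \ref{l:pack} and Lemma \ref{l:trees} with $q=0$ give
\begin{align}
\EE\,e^H\leq(CA)^N\,.
\end{align}
By Markov's inequality, $H\leq C\,a\,N$ with probability at least $1-e^{-N}$. Suppose that this holds and $K(s)\geq3$. Since $K$ and $Z$ are nonincreasing, Lemma \ref{l:pack} gives
\begin{align}
c\,s\,N\left(\frac{Z(s)}{N}\right)^{1/\gamma}\leq\int_0^sP\leq C\,a\,N\,,
\end{align}
which is \eqr{e:main}.

Since $X\geq-CN$, Lemma \ref{l:trees} also shows that the probability of at least $q$ mergers by time $s<1$ is at most $(CA)^Ns^{\beta q}$. This is at most $e^{-N}$ when $q=C\,a\,N/\log(1/s)$ for a larger $C$, giving \eqr{e:early}.
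\end{proof}

\section{One candidate}

We now take $n=1$ and $\alpha>1$. Corollary \ref{c:main} says that most members leave factions of size $M$ by a time of order $M^\alpha$, unless only two factions remain. The next theorem shows that it can take this long.

\begin{Thm}\label{t:sharp}
There exist $A$ and $C$, depending only on $\alpha>1$, with the following property. If $M$ is a sufficiently large power of two and $N$ is a multiple of $M$ that is sufficiently large depending on $M$, then there is an $A$-spread initial ranking for which every faction has exactly $M$ members whenever
\begin{align}
C\,M^{\alpha-1}\log M\leq s\leq M^\alpha\,.
\end{align}
\end{Thm}

We will start from factions of size $M$, run the flow backwards, and repeatedly split each faction in half. Lemma \ref{l:pair} allows us to split a faction at any chosen time, and Theorem \ref{t:jac} will give the volume of the resulting set of initial rankings.

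Set $f(r)=r^{1-\alpha}$. Under the backward flow, the gap $b=x_{i+1}-x_i$ between neighboring factions changes at the rate
\begin{align}\label{e:gap}
(m_i+m_{i+1})\,f(b)-\sum_{l\ne i,i+1}m_l\left[f(d_l)-f(d_l+b)\right]\,,
\end{align}
where $d_l$ is the distance from $x_l$ to the gap. Since $f$ is decreasing and convex, each bracket is positive, decreasing in $d_l$, and bounded by both $f(d_l)$ and $(\alpha-1)\,d_l^{-\alpha}\,b$. In the next two lemmas, time runs backwards.

\begin{Lem}\label{l:split}
There exists $c_0=c_0(\alpha)>0$ so that the following holds for $0<\epsilon\leq\frac18$. Suppose that all factions have mass $2m$ and all gaps are at least $g$. Split each faction in half, at arbitrary distinct times in a window of length $w=c_0\,\epsilon^\alpha g^\alpha/m$. Then the backward flow exists throughout the window and the old gaps stay at least $(1-\epsilon)\,g$.
\end{Lem}

\begin{proof}
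We argue for as long as the old gaps are at least $g/2$. Since $\alpha>1$, the factions that are separated from a gap $b$ by an old gap contribute at most $C\,m\,g^{-\alpha}\,b$ to the sum in \eqr{e:gap}. For a new gap, these are all of the terms. Hence, $b^\alpha$ grows at a rate between $2\alpha m-C\,m\,g^{-\alpha}b^\alpha$ and $2\alpha m$. If $c_0$ is small, then a new gap of age $\sigma\leq w$ satisfies
\begin{align}
\alpha\,m\,\sigma\leq b^\alpha\leq2\,\alpha\,m\,\sigma\,.
\end{align}
For an old gap, there are at most two more terms, coming from across the adjacent new gaps. Each is at most $m\,(\alpha m\sigma)^{1/\alpha-1}$, and its time integral is at most $(\alpha mw)^{1/\alpha}$. The old gaps are therefore at least
\begin{align}
e^{-Cmg^{-\alpha}w}\,g-2\,(\alpha mw)^{1/\alpha}\geq(1-\epsilon)\,g
\end{align}
for $c_0$ small. In particular, they do not reach $g/2$ and no gap closes.
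\end{proof}

\begin{Lem}\label{l:relax}
If all factions have mass $m$, then the backward flow exists for all time and the smallest gap is nondecreasing. If every second gap is initially at least $g$, then these gaps stay at least $g/2$, and after time $\sigma$ all gaps are at least $\frac g2\left(1-e^{-4(\alpha-1)mg^{-\alpha}\sigma}\right)$.
\end{Lem}

\begin{proof}
We compare with an infinite chain whose gaps alternate between $h$ and $g-h$, where $0<h\leq g/2$. The sums in \eqr{e:gap} converge for this chain, and both kinds of gaps obey \eqr{e:gap} when
\begin{align}
\frac{dh}{d\sigma}=2m\sum_{l\geq0}\left[f(h+lg)-f(g-h+lg)\right]\,.
\end{align}
The constant $g/2$ is a solution. When $h<g/2$, all terms are positive and the first bracket is at least $(\alpha-1)\,g^{-\alpha}(g-2h)$. Thus, $0\leq g-2h\leq g\,e^{-4(\alpha-1)mg^{-\alpha}\sigma}$.

If every gap of the finite chain is strictly larger than the corresponding gap of the infinite chain, then this remains true. Indeed, consider the first time that equality holds for some gap. The sum in \eqr{e:gap} for the finite chain has fewer terms and each of them is no larger. So this gap grows strictly faster in the finite chain, which is a contradiction.

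The first claim follows by comparing with constant solutions. For the second, start with $h>0$ less than $g/2$ and less than every gap.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Write $M=2^L$. Set $g_L=M/4$ and, for $j=L-1,\dots,0$,
\begin{align}
\epsilon_j=2^{-j-3}\,,\qquad g_j=\tfrac12\,(1-\epsilon_j)^2\,g_{j+1}\,.
\end{align}
Since $\sum2\epsilon_j\leq\frac12$, we have $2^j/8\leq g_j\leq2^j/4$.

Round $j$ of the construction begins with factions of mass $2^{j+1}$ and gaps at least $g_{j+1}$. We first split them as in Lemma \ref{l:split}, with $\epsilon=\epsilon_j$, in a window of length $w_j\geq c\,2^{-j}$. We then wait for the time after which Lemma \ref{l:relax}, with $g=(1-\epsilon_j)\,g_{j+1}$, guarantees that all gaps are at least $g_j$. The old gaps are at least $g_j$ throughout. The length $D_j$ of the round does not depend on the splitting times, and
\begin{align}
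D_j\leq C\,(j+1)\,2^{j(\alpha-1)}\,,\qquad D\equiv\sum_jD_j\leq C\,M^{\alpha-1}\log M\,.
\end{align}
For $M$ large, $D<s_*\equiv M^\alpha$. At time $s_*$, place $N/M$ factions of mass $M$ at any points
\begin{align}
\xi_i\in\frac N8+\frac{iM}{2}+\left(0,\frac M4\right)\,,\qquad0\leq i<N/M\,.
\end{align}
Run the flow backwards, without splitting, to time $D$. The gaps stay at least $g_L$ by Lemma \ref{l:relax}. Then carry out rounds $L-1,\dots,0$. This ends at time $0$ with $N$ single members, whom we label from left to right. Let $\mathcal U$ be the set of initial positions obtained from all choices of $\xi$ and of distinct splitting times in the windows. They all have the same history, and their factions have size $M$ for $D\leq s\leq M^\alpha$.

We check next that $\mathcal U\subset[0,N]^N$. During each round, the centers of the two outermost pairs move with speed at most $C_M\sum_{l\leq N}l^{1-\alpha}$, where $C_M$ depends on $M$ and $\alpha$. The same is true of the outermost factions on $[D,s_*]$. By \eqr{e:gap}, the new gaps in round $j$ are at most $(\alpha\,2^{j+1}D_j)^{1/\alpha}$. For fixed $M$, the ends of the committee therefore move by $o(N)$ in all. Since they begin in $[N/8,5N/8]$, they stay in $[0,N]$ for $N$ large.

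It remains to bound the volume of $\mathcal U$ from below. During round $j$, there are at most $2^{-j}N$ factions, each of mass at most $2^{j+1}$. The two halves of a split faction are partners, and any other two factions are separated by old gaps. Since $\sum l^{-\alpha}<\infty$, we get $P\leq C\,N\,2^{-j\alpha}$. Similarly, $P\leq C\,N\,M^{-\alpha}$ on $[D,s_*]$. Hence,
\begin{align}
\int_0^{s_*}P\leq C\,N\sum_j(j+1)\,2^{-j}+C\,N\leq C\,N\,.
\end{align}
There are $2^{-j-1}N$ sets $S$ that are split in round $j$. Each has $\tau_S\leq D_0+\dots+D_j\leq C\,2^{j\alpha}$, and $T_S$ ranges over an interval of length $w_j$. The positions $\xi$ range over a set of volume at least one. The lower bound in \eqr{e:jac} now gives
\begin{align}
|\mathcal U|\geq e^{-CN}\prod_j\left(e^{-C(j+1)}\right)^{2^{-j-1}N}\geq e^{-CN}\,.
\end{align}
The $N!$ relabelings of $\mathcal U$ are disjoint, so their union has volume at least $(N/A)^N$ with $A=A(\alpha)$. The uniform distribution on this union is $A$-spread.
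\end{proof}

If we start instead from single members with gaps $\frac12$ and never split, then the same argument gives, for any $s$ and all large $N$, initial rankings in $[0,1]$ with no merger before time $s$. Thus, \eqr{e:main} cannot hold for every initial ranking.

\subsection{An upper bound for the size}
The examples in Theorem \ref{t:sharp} reach size $M$ by time $C\,M^{\alpha-1}\log M$. When $\alpha\leq2$, this is as fast as possible up to the logarithm.

\begin{Pro}\label{p:upper}
Suppose that $n=1$, $1<\alpha\leq2$, and the initial ranking is $A$-spread. Given $\epsilon>0$, there exists $C_1=C_1(\alpha,A,\epsilon)$ so that the following holds with probability at least $1-e^{-N}$. For every $s\geq1$, all but $\epsilon N$ members belong to factions of size at most $C_1\,s^{1/(\alpha-1)}$.
\end{Pro}

\begin{proof}
A faction with $m$ members at time $s$ comes from a group $G$ of consecutive factions at each earlier time. Since $F$ is decreasing on each half-line, the second sum in \eqr{e:virial} is nonnegative. Applying H\"older's inequality to the first sum gives $\frac{d}{ds}I_G^{\alpha/2}\geq-\alpha\,m^{1+\alpha}$. The initial standard deviation of these members is therefore $I_G(0)^{1/2}/m\leq(\alpha\,m\,s)^{1/\alpha}$. If $m>C_1\,s^{1/(\alpha-1)}$, then this is at most $\delta m$, where $\delta=(\alpha\,C_1^{1-\alpha})^{1/\alpha}$.

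Take $C_1\geq4$ large enough that $16\delta<1$. By Chebyshev's inequality, at least $3m/4$ of these members start in an interval of length $4\delta m$. There are at least $m/2$ gaps between them, and at least $m/4$ of those are at most $16\delta$. Thus, if the conclusion fails for some $s$, then at least $\epsilon N/4$ of the initial gaps are at most $16\delta$.

For each of the $N!$ orderings, use the leftmost position and the gaps as coordinates. Their sum $\Sigma$ is at most $N$. Integrating $e^{N-\Sigma}$, and summing over the possible sets of small gaps, bounds the probability of failure by
\begin{align}
(A/N)^N\,N!\;2^N\,e^N\,(16\delta)^{\epsilon N/4}\,.
\end{align}
This is at most $e^{-N}$ for $C_1$ large.
\end{proof}

\section{Slowly decaying influence}

When $\alpha>n$ and $A$ is fixed, Corollary \ref{c:main} leaves only $o(N)$ factions at any fixed time $t>0$. This fails when $\alpha<n$. The proof is the standard estimate for the smallest distance from the theory of mean-field limits; cf. \cite{CCH}.

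\begin{Pro}\label{p:slow}
If $0<\alpha<n$, then there exists $t_0=t_0(n,\alpha)>0$ so that no two members of the perturbed grid in \ref{ss:grid} agree before time $t=t_0$.
\end{Pro}

\begin{proof}
Let $\eta=\min r_{ij}$, which is initially at least $\frac12$. By comparing volumes, the $l$th nearest neighbor of any member is at distance at least $c\,\eta\,l^{1/n}$. Since $\alpha<n$, we get for each $i$ that
\begin{align}
\sum_{l\ne i}r_{il}^{-\alpha}\leq C\,\eta^{-\alpha}N^{1-\alpha/n}=C\,\eta^{-\alpha}\,t_N\,.
\end{align}
Before the first merger, \eqr{e:half} gives
\begin{align}
\frac{d}{ds}\log r_{ij}\geq-2\,r_{ij}^{-\alpha}-\frac12\sum_{l\ne i,j}\left(r_{il}^{-\alpha}+r_{jl}^{-\alpha}\right)\geq-C\,\eta^{-\alpha}\,t_N\,.
\end{align}
Since $t=t_N\,s$, the locally Lipschitz function $\eta^\alpha$ satisfies $\frac{d}{dt}\eta^\alpha\geq-C$ almost everywhere. It therefore stays positive for $t<t_0=2^{-\alpha}/C$.
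\end{proof}

\end{document}
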